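\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cO}{{\mathcal O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Broadcasting in Ad Hoc Multiple Access Channels\\ without Collision Detection:\\ The Deterministic Threshold Is $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting by anonymous stations on a synchronous multiple access channel without collision detection.
Packets are injected by a leaky-bucket adversary who activates at most one station per round.
Anantharamu and Chlebus showed that bounded packet latency is possible at injection rate~$\frac12$ and impossible at rate~$\frac34$.
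They asked what happens in between, and whether any positive rate can be handled without control bits in messages.
We answer both questions for channels without collision detection.
For every rate $\frac12+\varepsilon$, no deterministic algorithm keeps its queues bounded once the adversary's burstiness exceeds a suitable bound of order~$\varepsilon^{-2}$.
So the threshold rate for arbitrary burstiness is exactly~$\frac12$.
We also give two algorithms that use no control bits.
One has bounded packet latency for all rates below~$\frac13$, and its stations listen only while they hold packets.
The other has bounded packet latency for all rates up to~$\frac25$, and its stations listen at all times.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multiple access channel delivers a message to all stations in a round in which exactly one station transmits.
If the channel has no collision detection, then all other rounds sound alike.
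A listening station cannot tell whether the channel is unused or congested.

Anantharamu and Chlebus~\cite{AC15} proposed \emph{ad hoc} channels as a setting for deterministic broadcasting among stations that come and go.
The stations have no names, and their supply is unbounded.
An adversary injects packets subject to an injection rate~$\rho$ and a burstiness parameter~$b$.
The adversary is \emph{$1$-activating}: in each round, at most one station without packets receives any.
This restriction makes deterministic algorithms possible, since stations then differ by their times of activation.

If every station received a single packet, then it could transmit immediately and no collision would ever occur.
The difficulty comes from stations with several packets.
The second packet of a station competes with the first packet of a later one, so an algorithm has to make room for it by checking past rounds for activations faster than new rounds pass.
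The basic problem is to find the injection rates at which this can be done.

Three algorithms of bounded packet latency were given in~\cite{AC15}.
Two of them are non-adaptive, meaning that messages carry no control bits.
They handle the rates $\rho<\frac13$ and $\rho\le\frac38$, and both rely on collision detection.
The third one, \textsc{Queue-Backoff}, uses control bits and handles $\rho\le\frac12$ without collision detection.
That paper also showed that bounded packet latency is impossible for $\rho\ge\frac34$.
It left two questions about channels without collision detection.
Can any rate between $\frac12$ and $\frac34$ be handled?
Can a non-adaptive algorithm handle any positive rate at all?

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
 & with detection & \multicolumn{2}{c|}{without detection}\\
\cline{2-4}
 & from \cite{AC15} & from \cite{AC15} & this paper\\
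\hline\hline
non-adaptive activation-based & $\rho<\frac13$ & open & $\rho<\frac13$\\
\hline
non-adaptive full-sensing & $\rho\le\frac38$ & open & $\rho\le\frac25$\\
\hline
adaptive activation-based & $\rho\le\frac12$ & $\rho\le\frac12$ & $\frac12$ is optimal\\
\hline\hline
impossible in every class & $\rho\ge\frac34$ & $\rho\ge\frac34$ & $\rho>\frac12$\\
\hline
\end{tabular}
\caption{\label{tab:results}
Injection rates at which deterministic algorithms have bounded packet latency against $1$-activating adversaries, with and without collision detection.
The algorithms work for every~$b$.
The last row holds for sufficiently large~$b$.}
\end{table}

\paragraph{Our results.}

We answer the first question in the negative and the second in the affirmative; see Table~\ref{tab:results}.
All our results concern deterministic algorithms, channels without collision detection, and $1$-activating adversaries.

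The main result is Theorem~\ref{thm:impossibility}.
For every integer $s\ge 4$ and every algorithm, the adversary with $\rho=\frac12+\frac2s$ and $b=4s^2$ has an execution in which the number of queued packets is $\Omega(t/s^2)$ in infinitely many rounds~$t$.
The algorithm may know $\rho$ and~$b$, have all stations listen from the first round, and send any number of control bits.
It follows that \textsc{Queue-Backoff} attains the best possible rate.
The threshold $\frac12$ is the same for bounded queues as for bounded latency, and full sensing does not raise it.

In the proof, the adversary postpones its decisions about which stations exist.
The remaining possibilities form a binary linear code.
The key step is to keep all minimal words of this code short, so that the adversary can always make a decision without exceeding its budget in any time interval.
We show that this costs only an arbitrarily small increase in the rate.

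Next we give two non-adaptive algorithms, neither of which knows $\rho$ or~$b$.
Algorithm \textsc{Sliding-Backoff} is activation based and uses one counter per station.
Its packet latency is at most $\frac{3b}{1-3\rho}+1$ for $\rho<\frac13$ (Theorem~\ref{thm:sliding}).
Algorithm \textsc{Witness-Triple} is full sensing.
Its packet latency is at most $\frac{5b+4}{2-5\rho}$ for $\rho<\frac25$, and is $\cO(b^2)$ for $\rho=\frac25$ (Theorem~\ref{thm:witness}).
These rates respectively match and exceed the ones obtained in~\cite{AC15} for the same classes with the help of collision detection.

We do not claim that $\frac13$ and $\frac25$ are optimal in their classes.
The impossibility result of~\cite{AC15} also covers channels with collision detection and small burstiness, which Theorem~\ref{thm:impossibility} does not.

\paragraph{Related work.}

The closest work is~\cite{AC15}, from which we take the model and the questions.
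Aldawsari et al.~\cite{ACK22} studied its algorithms on channels with a fixed set of stations.
They report the same bounds $\frac12$ and $\frac34$ for ad hoc channels; see also the survey by Banicescu et al.~\cite{BCGY24}.
Adversarial queuing originates with Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01}.
Chlebus et al.~\cite{CKR09,CKR12} applied it to deterministic broadcasting by a known set of named stations, where stability is possible even at rate~$1$.

Randomized algorithms for channels without collision detection were studied for stochastic arrivals by Mehravari and Berger~\cite{MB84} and Foss et al.~\cite{FHT16}.
Bender et al.~\cite{BKKP20} obtained constant throughput for adversarial arrivals.
Molle~\cite{Molle82} bounded the throughput for Bernoulli arrivals when collisions can be detected.
For static deterministic conflict resolution, see the adversary argument of Greenberg and Winograd~\cite{GW85} and the upper bound of Koml\'os and Greenberg~\cite{KG85}.

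Several of our ingredients are known.
Sets that meet no member of a given family in exactly one element are the stopping sets of coding theory, see Di et al.~\cite{DPTRU02}.
It is standard that they are closed under unions and include the supports of codewords, and we use both facts in the language of executions.
Lemma~\ref{lem:codes} collects elementary properties of binary matroids, see Oxley~\cite{Oxley11}.
Counters that represent positions on a stack go back to Tsybakov and Vvedenskaya~\cite{TV80}, and they are used in algorithm \textsc{Counting-Backoff} of~\cite{AC15}.
Adding a known transmitter in order to tell silence from collision is also an old device, see~\cite{MB84} and Kowalski and Pelc~\cite{KP04}.
In \textsc{Queue-Backoff} the station at the front of the queue plays this role.

\section{Technical preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{AC15}.
Time is divided into rounds $1,2,3,\ldots$.
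A \emph{message} consists of at most one packet and possibly some control bits.
If exactly one station transmits in a round, then its message is \emph{heard} by all stations, including the sender.
Otherwise the round is \emph{void}.
There is no collision detection, so all void rounds produce the same feedback.

\paragraph{Stations.}

There are infinitely many anonymous stations, which start in the same state and without packets.
A station is \emph{active} while it holds a packet that has not been heard, and \emph{passive} otherwise.
Each station sends its packets in the order of their injection.
The contents of packets do not influence the stations.

A round consists of transmissions, feedback, injections and state transitions, in this order.
A station becomes passive as soon as its last packet is heard.
Injecting packets into a passive station \emph{activates} it.
As in~\cite{AC15}, we assume that no station is activated twice; in our algorithms such a station would simply act as a new one.

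\paragraph{Adversaries.}

Let $0<\rho\le 1$ and let $b$ be a positive integer.
The adversary of \emph{type $(\rho,b)$} injects at most $\rho d+b$ packets in any $d$ consecutive rounds.
Every adversary in this paper activates at most one station per round.
It may also inject packets into stations that are already active.
In the analysis, \emph{station~$v$} means the station activated in round~$v$.

\paragraph{Algorithms.}

All algorithms are deterministic, and all stations run the same code.
In the most general case, called \emph{full sensing}, the action of a station is a function of the feedback in all earlier rounds and of the numbers of packets injected into this station in those rounds.
An algorithm is \emph{activation based} if passive stations stay silent in the initial state.
It is \emph{non-adaptive} if every message is a packet with no control bits, and \emph{adaptive} otherwise.

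Our impossibility result applies to the most general case.
In particular, a station may use the round number and the length of its queue, and it may send control messages after becoming passive.
Our algorithms only need a station to know whether its queue is empty.

\paragraph{Performance.}

A packet injected in round $r$ and heard in round~$t$ has \emph{delay} $t-r$.
The \emph{packet latency} of an algorithm against an adversary is the supremum of the delays over all executions, where a packet that is never heard has infinite delay.
An algorithm is \emph{stable} against an adversary if the number of queued packets is bounded over all rounds and executions.
Bounded packet latency implies stability.

We use one earlier result, and only in Corollary~\ref{cor:threshold}.
The adaptive activation-based algorithm \textsc{Queue-Backoff} has bounded packet latency against the $1$-activating adversary of type $(\frac12,b)$, for every~$b$, on channels without collision detection; see Theorem~4 of~\cite{AC15} and the paragraph following its proof.

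\section{Impossibility of injection rates above one half}
\label{sec:impossibility}

Fix an algorithm~$\cA$ and an integer $s\ge 4$.
We construct an execution of~$\cA$ with unbounded queues against the adversary of type $(\frac12+\frac2s,4s^2)$.

The idea is as follows.
Almost every round contributes one unknown bit, which says whether a station is activated in this round.
The adversary keeps a linear space of possible values of these bits, all of which explain the feedback so far.
It gives up about one dimension for each void round.
It also gives up the remaining bits of a block of rounds when about half of the bits in this block have been set to~$1$, which amounts to one dimension for each packet.
So the algorithm needs one round for each unknown bit, and has no time left for a few additional packets.

\paragraph{Patterns of injections.}

Let $L=2s^2-s+1$, and partition the rounds into consecutive \emph{blocks} of $L$ rounds.
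In the first round of every block, the adversary activates a station with two packets.
The other $2s^2-s$ rounds of a block are \emph{optional}.

A \emph{pattern} is a set~$Z$ of optional rounds.
It determines the execution $\cE(Z)$ of~$\cA$ in which the adversary additionally activates a station with one packet in each round of~$Z$, and injects nothing else.
A pattern is \emph{light} if it has at most $s^2+2s-3$ elements in every block.

\begin{lemma}
\label{lem:light}
If $Z$ is light, then the injections in $\cE(Z)$ are allowed for the $1$-activating adversary of type $(\frac12+\frac2s,4s^2)$.
\end{lemma}

\begin{proof}
At most one station is activated per round.
At most $s^2+2s-1$ packets are injected in a block, and
\[
\Bigl(\frac12+\frac2s\Bigr)L\ \ge\ \Bigl(\frac12+\frac2s\Bigr)(2s^2-s)\ =\ s^2+\frac72 s-2\ \ge\ s^2+2s-1 .
\]
An interval of rounds consists of whole blocks and of parts of at most two other blocks.
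These parts receive at most $2(s^2+2s-1)\le 4s^2$ packets.
\end{proof}

The \emph{record} of a round either says that the round is void, or gives the message heard and the activation round of its sender.
Two patterns are \emph{$t$-equivalent} if their executions have the same records of rounds $1,\ldots,t$.
A station is \emph{dormant} in round~$t$ if it has not been activated before round~$t$.
All dormant stations act alike and there are infinitely many of them, so none of them is ever heard.

We will use the following consequence of determinism.
\begin{quote}
$(\ast)$ Let $Z$ and $Z'$ be $(t-1)$-equivalent.
If station $v<t$ exists in both $\cE(Z)$ and $\cE(Z')$, then it performs the same action in round~$t$ of both.
The dormant stations also perform the same action in round~$t$ of both.
\end{quote}
Indeed, these stations have received the same injections and the same feedback in the two executions.

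\begin{lemma}
\label{lem:union}
If $Z$ and $Z'$ are $t$-equivalent, then $Z\cup Z'$ is $t$-equivalent to them.
\end{lemma}

\begin{proof}
We use induction on~$t$, the case $t=0$ being trivial.
Suppose that the three patterns are $(t-1)$-equivalent.
If the dormant stations transmit in round~$t$, then this round is void in all three executions.
Otherwise, by~$(\ast)$, the set of stations transmitting in round~$t$ of $\cE(Z\cup Z')$ is the union of the corresponding sets for $\cE(Z)$ and $\cE(Z')$.
If a message is heard in these two executions, then both sets are the same singleton, and the same message is heard in $\cE(Z\cup Z')$.
If the round is void in them, then neither set is a singleton, and so their union is not a singleton.
\end{proof}

\paragraph{Codes and circuits.}

A \emph{code} is a nonempty family $\cC$ of subsets of a finite set that is closed under symmetric difference.
It is a vector space over the field of two elements.
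Its members are called \emph{words}, and its minimal nonempty words are called \emph{circuits}.
For a word~$X$ and a set~$S$, define the codes
\[
\cC/X=\{\,Y\setminus X : Y\in\cC\,\}
\qquad\text{and}\qquad
\cC_S=\{\,Y\in\cC : |Y\cap S| \text{ is even}\,\}.
\]

\begin{lemma}
\label{lem:codes}
Every code $\cC$ has the following properties.
\begin{enumerate}
\item[\rm(a)]
Every word is a disjoint union of circuits.
\item[\rm(b)]
For a word $X$, every circuit of $\cC/X$ is contained in a circuit of~$\cC$.
If $X$ is a circuit of~$\cC$, then $\dim \cC/X=\dim\cC-1$.
\item[\rm(c)]
The words disjoint from a set $D$ form a code of dimension at least $\dim\cC-|D|$.
Its circuits are circuits of~$\cC$.
\item[\rm(d)]
We have $\dim\cC_S\ge\dim\cC-1$.
If $X$ is a circuit of $\cC_S$ but not of~$\cC$, then $X$ is a disjoint union of two circuits of~$\cC$ that both meet~$S$, and $\dim\cC/X\ge\dim\cC-2$.
\end{enumerate}
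\end{lemma}

\begin{proof}
(a) A nonempty word contains a circuit, and removing this circuit leaves a smaller word.

(b) Let $Y\setminus X$ be a circuit of $\cC/X$.
By~(a), some circuit $C\subseteq Y$ of~$\cC$ is not contained in~$X$.
Then $C\setminus X$ is a nonempty word of $\cC/X$ inside $Y\setminus X$, so the two are equal.
The map $Y\mapsto Y\setminus X$ is linear, and its kernel consists of the words contained in~$X$.
For a circuit~$X$ this kernel is $\{\emptyset,X\}$.

(c) This code is defined by $|D|$ linear equations.
It contains every word of~$\cC$ that is a subset of one of its words.

(d) The code $\cC_S$ is defined by one linear equation.
Write $X$ as a disjoint union of circuits of~$\cC$; there are at least two of them.
None belongs to $\cC_S$, by the minimality of~$X$, so each meets $S$ in an odd number of elements.
The union of any two belongs to $\cC_S$, and therefore equals~$X$.
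Finally, consider the space of the words of~$\cC$ contained in~$X$.
Its intersection with $\cC_S$ is $\{\emptyset,X\}$ and has codimension at most~$1$ in it.
So the kernel of $Y\mapsto Y\setminus X$ has dimension at most~$2$.
\end{proof}

\paragraph{A stage of the construction.}

The execution is built in stages.
A stage starts with a light pattern~$Z_0$ contained in the first $m_0\ge 0$ blocks, and extends it over the next $m\ge 1$ blocks.
Let $t_0=m_0L$ and $t_1=(m_0+m)L$.
Let $R$ be the set of optional rounds of these $m$ blocks.

We maintain a set $U\subseteq R$ and a code~$\cC$ whose words are subsets of $R\setminus U$.
The activations in~$U$ have been decided, and the words are the ways of adding further activations that remain available.
For a word~$Y$, write
\[
Z(Y)=Z_0\cup U\cup Y .
\]
A block is \emph{full} if it contains at least $s^2$ elements of~$U$.
We go through $t=t_0,\ldots,t_1$ and maintain the following.
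\begin{quote}
\textsf{The invariant for round $t$:}
\begin{enumerate}
\item[(i)] the patterns $Z(Y)$, for $Y\in\cC$, are all $t$-equivalent;
\item[(ii)] every circuit of $\cC$ has fewer than $s$ elements;
\item[(iii)] $U$ is light, and no word meets a full block.
\end{enumerate}
\end{quote}
Initially $U=\emptyset$ and $\cC$ consists of all subsets of~$R$.
The invariant holds for round~$t_0$, because the patterns differ only after this round and the circuits are singletons.

Let $X$ be a word with $|X|\le 2s-2$.
To \emph{commit}~$X$ means to perform two steps.
First, replace $U$ by $U\cup X$ and $\cC$ by $\cC/X$.
Second, \emph{close} every block that has just become full, by discarding all words that meet it.

\begin{lemma}
\label{lem:commit}
Committing a word preserves the invariant for round~$t$, and does not change the common records of rounds $1,\ldots,t$.
Closing a block decreases the dimension of~$\cC$ by at most $s^2-s$.
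\end{lemma}

\begin{proof}
Each pattern available after the commitment has the form $Z(X)\cup Z(Y)$, in terms of the previous $U$ and~$\cC$.
By Lemma~\ref{lem:union}, it is $t$-equivalent to the previous patterns.
Property~(ii) is preserved by parts (b) and~(c) of Lemma~\ref{lem:codes}.
The word $X$ meets only blocks that were not full, and each of them now contains at most $(s^2-1)+(2s-2)=s^2+2s-3$ elements of~$U$.
Together with closing, this gives~(iii).
A full block has at most $(2s^2-s)-s^2$ optional rounds outside~$U$, so the last claim follows from Lemma~\ref{lem:codes}(c).
\end{proof}

Suppose that the invariant holds for round $t-1$.
Let $c$ be the number of stations that transmit in round~$t$ of $\cE(Z(\emptyset))$; it is infinite if the dormant stations transmit.
Let $S$ be the set of those $v<t$ for which there is a word $Y$ containing~$v$ such that station~$v$ transmits in round~$t$ of $\cE(Z(Y))$.
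By~$(\ast)$, for every word~$Y$, the number of stations that transmit in round~$t$ of $\cE(Z(Y))$ is
\begin{equation}
\label{eqn:transmitters}
c+|Y\cap S| .
\end{equation}
We establish the invariant for round~$t$ by cases.

\begin{description}
\item[\rm\textsf{Case 1:}] $c\ge 2$.

The round is void for every word.
We change nothing.

\item[\rm\textsf{Case 2:}] $c=1$ and $S=\emptyset$.

The same message of the same station is heard for every word.
We change nothing.

\item[\rm\textsf{Case 3:}] $c=1$ and $S\ne\emptyset$.

Some word meets~$S$, so some circuit~$X$ meets~$S$.
We commit~$X$, which is allowed by~(ii).
By Lemma~\ref{lem:commit} and~$(\ast)$, at least two stations now transmit in round~$t$ for every word, so the round is void.

\item[\rm\textsf{Case 4:}] $c=0$, and every circuit of $\cC_S$ has fewer than $s$ elements.

We replace $\cC$ by~$\cC_S$.
The number~\eqref{eqn:transmitters} is even for every remaining word, so the round is void.
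It may be silent for some words and a collision for others, and the stations receive the same feedback either way.

\item[\rm\textsf{Case 5:}] $c=0$, and $\cC_S$ has a circuit $X$ with $|X|\ge s$.

By~(ii), $X$ is not a circuit of~$\cC$.
Lemma~\ref{lem:codes}(d) gives $|X|\le 2s-2$ and $|X\cap S|\ge 2$.
We commit $X$ as a word of~$\cC$, without passing to~$\cC_S$.
As in Case~3, at least two stations now transmit in round~$t$ for every word, so the round is void.
\end{description}

After round~$t_1$, we commit circuits one by one until $\cC=\{\emptyset\}$.
We call these commitments \emph{final}.
Each decreases the dimension, so the process ends.
The outcome of the stage is the light pattern $Z_1=Z_0\cup U$.
By Lemma~\ref{lem:commit}, the records of $\cE(Z_1)$ up to round~$t_1$ are the ones determined during the construction.

\begin{lemma}
\label{lem:backlog}
At least $m/2$ packets are queued at the end of round $t_1$ of $\cE(Z_1)$.
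\end{lemma}

\begin{proof}
Let $Q$ be the number of these packets.
Let $V$ be the number of void rounds among $t_0+1,\ldots,t_1$, let $f$ be the number of final commitments, and let $u$ be the size of~$U$ at the end of the stage.

The dimension of~$\cC$ goes from $m(L-1)$ down to~$0$.
Apart from the closing of blocks, Lemma~\ref{lem:codes} bounds the decrease by $0$ in Cases 1 and~2, by $1$ in Cases 3 and~4, by $2$ in Case~5, and by $1$ in a final commitment.
Each of Cases 3, 4 and~5 produces a void round.
Case~5 adds at least $s$ elements to~$U$, so it occurs at most $u/s$ times.
At most $u/s^2$ blocks are closed.
Therefore
\begin{equation}
\label{eqn:dimension}
m(L-1)\ \le\ V+\frac us+f+\frac{u}{s^2}\,(s^2-s)\ =\ V+u+f .
\end{equation}

During the $mL$ rounds of the stage, $u+2m$ packets are injected and at most $mL-V$ are heard.
Inequality~\eqref{eqn:dimension} gives
\[
Q\ \ge\ u+2m-(mL-V)\ \ge\ m-f .
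\]

Let $Z'$ be the pattern $Z_0\cup U$ just before the final commitments.
It is $t_1$-equivalent to~$Z_1$, and $Z_1\setminus Z'$ has at least $f$ elements.
The corresponding stations do not exist in $\cE(Z')$, so they do not appear as senders in the records up to round~$t_1$.
Each of them still holds its packet in $\cE(Z_1)$, and hence $Q\ge f$.
Adding the two bounds gives $2Q\ge m$.
\end{proof}

\begin{theorem}
\label{thm:impossibility}
Let $s\ge 4$ be an integer.
Every deterministic algorithm for ad hoc channels without collision detection has an execution against the $1$-activating adversary of type $(\frac12+\frac2s,4s^2)$ in which, for infinitely many~$t$, at least $t/(8s^2)$ packets are queued at the end of round~$t$.
\end{theorem}

\begin{proof}
Start with $m_0=0$ and the empty pattern, and perform stages one after another, each with $m=\max\{1,m_0\}$.
The union~$Z$ of the resulting patterns is light, so the adversary can produce $\cE(Z)$, by Lemma~\ref{lem:light}.
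Later stages add only rounds after the last round~$t_1$ of a given stage.
Thus Lemma~\ref{lem:backlog} applies to $\cE(Z)$ at the end of every stage.
Since $t_1\le 2mL\le 4s^2m$, we have $m/2\ge t_1/(8s^2)$.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Consider ad hoc channels without collision detection and $1$-activating adversaries of type $(\rho,b)$.
If $\rho\le\frac12$, then one deterministic algorithm has bounded packet latency for every~$b$.
If $\rho=\frac12+\varepsilon$, where $0<\varepsilon\le\frac12$, and $b\ge 4\lceil 2/\varepsilon\rceil^2$, then no deterministic algorithm is stable.
\end{corollary}

\begin{proof}
The first claim is the property of \textsc{Queue-Backoff} quoted in Section~\ref{sec:preliminaries}.
The second follows from Theorem~\ref{thm:impossibility} with $s=\lceil 2/\varepsilon\rceil$.
\end{proof}

Some assumption on~$b$ is necessary.
When $b=1$ and $\rho<1$, at most one packet is injected per round, and transmitting each packet immediately never causes a collision.

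\section{An activation based broadcast without control bits}
\label{sec:activation-based}

We now present the non-adaptive activation-based algorithm \textsc{Sliding-Backoff}; see Figure~\ref{alg:sliding}.
Every active station has a counter, which equals $0$ upon activation.
The stations with counters in the \emph{window} $[0,3]$ transmit.
A void round increases all counters by~$1$.
When a message is heard, its sender takes the value~$1$ if it has more packets, and the other counters decrease by~$2$.
An example is given in Table~\ref{tab:example}.

In algorithm \textsc{Counting-Backoff} of~\cite{AC15}, silence and collision move the counters in opposite directions.
Here this distinction is not needed, because the counters stay so close together that the window contains a station whenever some station is active.
An active station may therefore treat every void round as a collision.

\begin{figure}[t]
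\hrule\smallskip
\textbf{Algorithm} \textsc{Sliding-Backoff}
\smallskip\hrule
\begin{tabbing}
\quad\=\qquad\=\kill
\> /$\ast$ a newly activated station has $\texttt{counter}=0$ $\ast$/\\
\> \texttt{if} $\texttt{counter}\le 3$ \texttt{then} transmit a packet\\
\> \texttt{if} the round is void \texttt{then} $\texttt{counter}\gets\texttt{counter}+1$\\
\> \texttt{else if} this station did not transmit \texttt{then} $\texttt{counter}\gets\texttt{counter}-2$\\
\> \texttt{else if} this station is still active \texttt{then} $\texttt{counter}\gets 1$\\
\> \texttt{else} $\texttt{counter}\gets 0$
\end{tabbing}
\hrule
\caption{\label{alg:sliding}
One round of \textsc{Sliding-Backoff}, for a station that holds a packet when the round starts.}
\end{figure}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|c|c|c|c|c|c|}
\hline
round & 2&3&4&5&6&7&8&9&10\\
\hline\hline
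station 1, two packets & \underline{0}&1&2&3&4&5&3&4&\underline{2}\\
\hline
station 2, one packet & &0&1&2&3&4&2&\underline{3}&\\
\hline
station 5, one packet & &&&&0&\underline{1}&&&\\
\hline
\end{tabular}
\caption{\label{tab:example}
Counters at the beginnings of rounds in an execution of \textsc{Sliding-Backoff}.
An entry is underlined when the station is heard in that round.}
\end{table}

We call an integer \emph{occupied} when it is the counter of an active station.

\begin{lemma}
\label{lem:density}
Suppose that some station is active at the beginning of a round, and let $M$ be the largest occupied integer.
Then the following hold at this time.
\begin{enumerate}
\item[\rm(a)]
The counters of the active stations are distinct and nonnegative.
Only a station activated in the preceding round has counter~$0$ among them.
\item[\rm(b)]
For every $k\ge 0$, any $2k+1$ consecutive integers in $[1,M]$ include at least $k$ occupied ones.
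\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on rounds.
If a round starts with no active station, then the next one starts with at most one, whose counter is~$0$, and both claims hold.
Suppose now that a round starts with an active station and that both claims hold.
Then the window contains an occupied integer: this is clear if $M\le 3$, and otherwise it follows from (b) applied to $[1,3]$.

In a void round all counters increase by~$1$.
If a message is heard, then the counters of the stations other than the sender were at least~$4$ and become at least~$2$, while the sender takes the value~$1$ or becomes passive.
In both cases the stations that stay active have distinct positive counters.
A newly activated station has counter~$0$.
This proves~(a).
It remains to check~(b) for $k\ge 1$.

Suppose that the round is void.
Then at least two integers in $[0,3]$ were occupied.
All counters shift by~$1$, so it suffices to show that, before the shift, every interval $[0,2k]\subseteq[0,M]$ had at least $k$ occupied integers.
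For $k=1$, one of the two occupied integers of the window lies in $[0,2]$.
For $k\ge 2$, the interval $[4,2k]$ has $2(k-2)+1$ elements, so at least $k-2$ of them were occupied, and the window contributes two more.

Suppose that a message is heard.
If the sender was the only active station, then no counter now exceeds~$1$ and there is nothing to check.
Otherwise the largest counter becomes $M-2$.
An interval contained in $[2,M-2]$ is a shifted copy of an interval contained in $[4,M]$, so it satisfies~(b).
Consider an interval $[1,2k+1]\subseteq[1,M-2]$.
Before the round, $[1,2k+3]$ had at least $k+1$ occupied integers, and at most one of them was in the window.
So at least $k$ were in $[4,2k+3]$, and these have moved to $[2,2k+1]$.
\end{proof}

\begin{theorem}
\label{thm:sliding}
Let \textsc{Sliding-Backoff} run on a channel without collision detection against a $1$-activating adversary of type $(\rho,b)$.
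If $\rho<\frac13$, then its packet latency is at most $\frac{3b}{1-3\rho}+1$.
If $\rho\le\frac13$, then at most $3b+2$ packets are queued at any time.
\end{theorem}

\begin{proof}
Call a round \emph{fresh} if no active station has a positive counter when it begins.
The first round is fresh.
All packets queued at the beginning of a fresh round were injected in the preceding round.
There are at most $\rho+b$ of them, and a packet heard in a fresh round has delay~$1$.

Let $t$ be a round that is not fresh, and let $t_0<t$ be the latest fresh round before it.
Among the $d=t-t_0$ rounds $t_0,\ldots,t-1$, let $V$ be void and let $H$ have a packet heard.
At the beginning of round~$t$, let $M$ be the largest counter, let $a\ge 1$ be the number of active stations with positive counters, and let $Q$ be the number of queued packets.

The interval $[1,M-1]$ has exactly $a-1$ occupied integers, so $M\le 2a+1$ by Lemma~\ref{lem:density}(b).
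On the other hand, round $t_0$ starts with an active station, since round $t_0+1$ is not fresh, and the largest counter is then~$0$.
Each of the $V$ void rounds increases the largest counter by~$1$.
Each of the other $H$ rounds decreases it by at most~$2$.
This is clear if the sender is not the only active station.
If it is the only one, then its counter changes from at most~$3$ to~$1$, because the next round is not fresh.
Hence $V-2H\le M\le 2a+1$, and so
\begin{equation}
\label{eqn:sliding}
d\ =\ V+H\ \le\ 3H+2a+1 .
\end{equation}

The $H$ heard packets and the $Q$ queued packets were all injected in round $t_0-1$ or later.
The heard ones were injected by round $t-2$.
Each of the $a$ stations was active just after the feedback of round $t-1$, so it also holds a packet injected by round $t-2$.
It follows that
\[
H+a\le\rho d+b
\qquad\text{and}\qquad
H+Q\le\rho(d+1)+b .
\]

Let $\rho<\frac13$.
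By~\eqref{eqn:sliding} and $a\ge 1$, we have $d\le 3(H+a)\le 3\rho d+3b$, so $d\le\frac{3b}{1-3\rho}$.
A packet queued at the beginning of round~$t$ was injected at most $d+1$ rounds earlier.
This gives the bound on packet latency.

Let $\rho\le\frac13$.
Then $3(H+Q)\le d+1+3b\le 3H+2a+2+3b$.
Since $a\le Q$, we obtain $Q\le 3b+2$.
\end{proof}

\section{A full sensing broadcast without control bits}
\label{sec:full-sensing}

When all stations listen from the first round, they can maintain common information about which stations must hold packets.
We call such a station a witness.
If a witness transmits together with a group of potential stations and a message is heard, then the whole group is empty.
Without control bits, nobody else learns whether the witness has further packets, so it ceases to be a witness.
Algorithm \textsc{Witness-Triple} is arranged so that a new witness is found whenever the algorithm falls behind.

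\paragraph{Places.}

The stations maintain two first-in-first-out lists of \emph{places}, called the \emph{unchecked list} and the \emph{witness list}.
Every active station holds exactly one place, and every place is held by at most one station.
A place without a holder is \emph{vacant}.
The lists depend only on the feedback, so all stations know them.
In addition, an active station knows which place it holds.

Initially the unchecked list consists of two vacant places and the witness list is empty.
At the end of every round, a new place is appended to the unchecked list.
It is taken by the station activated in this round, if there is one.
There are two further operations.
\begin{itemize}
\item
To \emph{probe} a set of places takes one round, in which their holders transmit one packet each.
If a message is heard, then all probed places are deleted and one new place is appended to the unchecked list.
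The sender takes this place if it is still active.
\item
To \emph{certify} a place means to move it from the unchecked list to the end of the witness list.
This takes no time.
\end{itemize}
A vacant place never acquires a holder.
A station keeps its place until one of its packets is heard, regardless of any further injections into it.

An execution is a sequence of \emph{phases}, specified in Figure~\ref{alg:witness}.
There are seven types of phases, named by the line in which the phase ends.

\begin{figure}[t]
\hrule\smallskip
\textbf{Algorithm} \textsc{Witness-Triple}
\smallskip\hrule
\begin{tabbing}
\quad\=\qquad\=\hspace{12.3cm}\=\kill
\> \texttt{if} the witness list is empty \texttt{then}\\
\>\> let $x,y$ be the first two unchecked places\\
\>\> probe $\{x,y\}$; \texttt{if} a message is heard \texttt{then} end the phase \> (A1)\\
\>\> probe $\{x\}$; \texttt{if} a message is heard \texttt{then} certify $y$ and end the phase \> (A2)\\
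\>\> delete $x$ and $y$ \> (A3)\\
\> \texttt{else}\\
\>\> let $w$ be the first place on the witness list\\
\>\> let $x,y,z$ be the first three unchecked places\\
\>\> probe $\{w,x,y,z\}$; \texttt{if} a message is heard \texttt{then} end the phase \> (B1)\\
\>\> probe $\{x,y,z\}$; \texttt{if} a message is heard \texttt{then} end the phase \> (B2)\\
\>\> probe $\{x,y\}$; \texttt{if} a message is heard \texttt{then} certify $z$ and end the phase \> (B3)\\
\>\> certify $x$ and $y$, and append a vacant place to the unchecked list \> (B4)
\end{tabbing}
\hrule
\caption{\label{alg:witness}
One phase of \textsc{Witness-Triple}.}
\end{figure}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
type & rounds $r$ & packets heard $h$ & witness list $\Delta$ & unchecked list & $5h+3\Delta-2r$\\
\hline\hline
A1 & 1 & 1 & $0$ & $-2+1+1$ & $3$\\
A2 & 2 & 1 & $+1$ & $-2+1+2$ & $4$\\
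A3 & 2 & 0 & $0$ & $-2+0+2$ & $-4$\\
\hline
B1 & 1 & 1 & $-1$ & $-3+1+1$ & $0$\\
B2 & 2 & 1 & $0$ & $-3+1+2$ & $1$\\
B3 & 3 & 1 & $+1$ & $-3+1+3$ & $2$\\
B4 & 3 & 0 & $+2$ & $-2+1+3$ & $0$\\
\hline
\end{tabular}
\caption{\label{tab:phases}
The phases of \textsc{Witness-Triple} and the changes they make to the lengths of the lists.
The three terms for the unchecked list count the places removed, the place appended for the sender or in line B4, and the places appended at the ends of rounds.}
\end{table}

\begin{lemma}
\label{lem:places}
At the beginning of every phase, each active station holds a place on one of the lists, and each place on the witness list has a holder.
If the witness list has $k$ places, then the unchecked list has $k+2$.
No station is active at the beginning of a phase of type~{\rm A3}.
\end{lemma}

\begin{proof}
We use induction on phases.
The claim about the lengths holds initially, and Table~\ref{tab:phases} shows that every phase changes both lengths by the same amount.
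So the places named in Figure~\ref{alg:witness} always exist.
A probe in which a message is heard deletes only vacant places and the place of the sender, which gets a new place if it needs one.

Suppose that the witness list is empty and the first probe is void.
Then $x$ and $y$ are both held or both vacant, and the second probe tells which.
So $y$ is held in type~A2, and both deleted places are vacant in type~A3.
As $x$ and $y$ were the only places when the phase began, no station was then active in type~A3.

Suppose that the witness list is nonempty.
Since $w$ is held, a void first probe shows that at least one of $x,y,z$ is held.
A void second probe then shows that at least two are held, so at least one of $x,y$ is held.
If a message is heard in the third probe, then exactly one of $x,y$ is held, and hence $z$ is held.
Otherwise both $x$ and $y$ are held.
Thus only held places are certified.
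\end{proof}

\begin{theorem}
\label{thm:witness}
Let \textsc{Witness-Triple} run on a channel without collision detection against a $1$-activating adversary of type $(\rho,b)$, where $\rho\le\frac25$.
Then at most $\frac52 b+3$ packets are queued at any time, and the packet latency is $\cO(b^2)$.
If $\rho<\frac25$, then the packet latency is also at most $\frac{5b+4}{2-5\rho}$.
\end{theorem}

\begin{proof}
An \emph{epoch} consists of a phase of type A3 and all subsequent phases before the next one of type~A3.
The first phase of an execution has type~A3, so epochs partition the execution.
By Lemma~\ref{lem:places}, an epoch starts with no queued packets and with an empty witness list.

Consider the end of a phase, $d$ rounds after the start of its epoch.
Let $H$ be the number of packets heard in these $d$ rounds.
Let $Q$ be the number of packets now queued, and let $k$ be the length of the witness list.
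We have $H+Q\le\rho d+b$, and $k\le Q$ by Lemma~\ref{lem:places}.
Add up the last column of Table~\ref{tab:phases} over the phases of the epoch so far.
The first phase contributes $-4$, and the others contribute a total $\sigma\ge 0$, so
\begin{equation}
\label{eqn:balance}
5H+3k-2d=\sigma-4 .
\end{equation}
Substituting $H\le\rho d+b-Q$ and $k\le Q$ gives
\begin{equation}
\label{eqn:epoch}
(2-5\rho)\,d+2Q+\sigma\ \le\ 5b+4 .
\end{equation}

If $\rho<\frac25$, then \eqref{eqn:epoch} shows that an epoch lasts at most $\frac{5b+4}{2-5\rho}$ rounds.
Every packet injected in an epoch is heard before the next epoch starts.
This proves the last claim of the theorem.

Now let $\rho\le\frac25$ and put $B=\frac{5b+4}{2}$.
By~\eqref{eqn:epoch}, we have $k\le Q\le B$ and $\sigma\le 2B$ at the end of every phase.
By~\eqref{eqn:balance},
\[
\rho d+b-H\ \le\ \frac{2d-5H}{5}+b\ \le\ \frac{3B+4}{5}+b\ =\ B .
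\]
So during the next two rounds at most $\rho(d+2)+b-H\le B+1$ packets are queued.
A phase has at most three rounds, and at most $2\rho+b$ packets are injected in the first phase of the execution.
Hence at most $B+1=\frac52b+3$ packets are queued at any time.

It remains to show that an active station has a packet heard within $\cO(b)$ rounds.
Each phase removes at least two places from the front of the unchecked list, which has at most $B+2$ places at the start of a phase.
So, within $\cO(B)$ phases, the station is heard or its place is on the witness list.
While the place is on that list, all phases have types B1--B4 and belong to one epoch.
At most $B$ of them have type~B1, since each such phase removes the first place of the witness list.
At most $2B$ have type B2 or~B3, since $\sigma\le 2B$.
At most $B$ have type~B4, since each of these lengthens the witness list by~$2$, only type B1 shortens it, and its length never exceeds~$B$.
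Thus the station is heard within $4B$ further phases.

A packet has at most $B$ packets ahead of it in the queue of its station.
Its delay is therefore $\cO(B^2)=\cO(b^2)$.
\end{proof}

\section{Conclusion}

On ad hoc channels without collision detection, $\frac12$ is the largest injection rate that deterministic algorithms can handle against $1$-activating adversaries of arbitrary burstiness.
Control bits are not needed for a positive rate.
Without them, bounded packet latency is possible for every rate below~$\frac13$ with an activation-based algorithm, and for every rate up to~$\frac25$ with a full-sensing one.

For non-adaptive algorithms on these channels, our results place the threshold in $[\frac13,\frac12]$ in the activation-based class and in $[\frac25,\frac12]$ in the full-sensing class.
We do not know whether these two thresholds differ, or whether either is smaller than~$\frac12$.
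Another question concerns fixed burstiness.
Theorem~\ref{thm:impossibility} shows that stability for a given~$b$ requires $\rho\le\frac12+\cO(1/\sqrt b)$, and we do not know whether this error term has the right order.

\end{document}
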